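\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Vc}{\mathcal{V}_{cut}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Tw}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\pf}{\medskip\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{\LARGE \bf Observability-Blocking Controls for Nonlinear Integrator Networks: A Sharp Generic Threshold for Hiding the Operating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback controls that hide the operating point of a nonlinear network from remote nodes are studied for double-integrator and higher order node dynamics. Existing eigenvalue-preserving designs are linear, and use $\kappa+1$ or $\kappa+2$ actuation nodes behind a cutset of $\kappa$ nodes. We show that about half as many can suffice in a nonlinear network. Consider a strongly connected network with $q\le\kappa$ actuation nodes placed anywhere behind a minimum cutset. Suppose it has $K$ operating points that differ at every node behind the cutset, coincide elsewhere, and have generic linearizations. If $q>(1-1/K)\kappa$, one smooth static feedback makes all these points exponentially stable, and gives every trajectory near one of them a twin near each of the others with the same measurements for all time. Almost every stable spectrum can be assigned, and a dynamic feedback retains any given stable spectrum exactly. The threshold is sharp. At equality, the spectrum cannot be freely assigned if the cutset is measured. Below it, for almost every network, no smooth inputs produce $K$ equally measured trajectories that differ pairwise at a node behind the cutset.
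\end{abstract}

\section{Introduction}

An intruder who monitors a few vehicles of a formation, or a few buses of a power grid, can often reconstruct the state of the whole network. Observability-blocking control uses feedback at other nodes to prevent this. The basic question is how many actuation nodes are needed if the network must also keep its performance.

For linear synchronization networks, Al Maruf and Roy \cite{maruf} showed that $m+2$ actuation nodes can hide a mode from $m$ measurement nodes without moving any eigenvalue, and that $m+1$ suffice for a real spectrum. They also showed that $m$ can be replaced by the size $\kappa$ of a separating cutset. Tran and Al Maruf \cite{tran} obtained the same counts for double-integrator networks (DIN) and higher order networks, and proposed nonlinear networks as a direction for future work. The recent output-feedback and observer-based designs of \cite{moreno} are again linear and have the same counts. Related linear designs protect chosen functions of the state \cite{zhang} or the topology \cite{li}. For nonlinear networks, generic observability has been analyzed \cite{joly,angulo}, but we know of no blocking design with a sharp actuation count.

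The linear theory has two limitations. First, a generic well-connected linear network with fewer actuation nodes than measurement nodes can hide nothing, whatever the controller. Second, if the closed loop is asymptotically stable then the hidden modes decay, so the adversary's estimate converges anyway. In this paper we show that nonlinearity can remove both limitations. The operator stabilizes several distinct operating points, and shapes the transients around them so that they look identical. Our contributions are as follows:

1) We give three rank conditions on the linearizations at $K$ equally measured operating points. Under these conditions, a smooth feedback stabilizes the points and makes whole neighborhoods of them exactly indistinguishable (Theorem 1). Almost every stable spectrum can be assigned by static feedback. Any stable spectrum, in particular a stable open-loop spectrum, can be retained by dynamic feedback.

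2) Our main result (Theorem 2) concerns strongly connected networks of order $N\ge2$, with $q\le\kappa$ actuation nodes behind a minimum cutset and operating points that differ exactly behind it. For generic linearizations, the design succeeds whenever
\begin{equation}\label{eq:thr}
Kq>(K-1)\kappa .
\end{equation}
Thus two operating points are hidden by $\lfloor\kappa/2\rfloor+1$ actuation nodes. If the cutset is measured, (\ref{eq:thr}) is also necessary for free assignment of the spectrum. The theorem is false for first-order networks.

3) For almost every nonlinear network on any graph, we prove that the measurements determine the state of a node up to $\kappa/(\kappa-q)$ candidates, whatever smooth inputs are applied (Theorem 3). Here $\kappa>q$ is the size of the smallest cutset between that node and the measurement nodes. So no other controller can go below the threshold in (\ref{eq:thr}).

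Several ingredients come from earlier work. The count $Kq\ge(K-1)\kappa$ is the classical one for $K$-fold points of a generic map $\mathbb{R}^q\to\mathbb{R}^\kappa$ \cite{gg}. Theorem 3 uses jet transversality as in \cite{gk,joly}, with the notion of ``almost every'' from \cite{syc}. A precursor of it is the result that one unknown function is generically identifiable from three outputs \cite{bg}. Matching the outputs of two systems through a joint system is standard in model matching \cite{isidori} and in switched systems \cite{vu}. The main new step is to prove that, above the threshold, \emph{every} nearby state has twins. We do this with the Gy\H{o}ri--Lov\'asz partition theorem \cite{gyori,lovasz}.

Section II states the problem. Section III contains the general design, the cutset design and the lower bound. Section IV gives an example, and Section V concludes.

\section{Problem Formulation}

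Let $\mathcal{G}(\V,\mathcal{E})$ be a directed graph on $n$ nodes. The set $\Nb[i]$ consists of $i$ and all $j$ with $(j,i)\in\mathcal{E}$. For $X\subseteq\V$, let $\Nb[X]=\bigcup_{i\in X}\Nb[i]$, and let $\partial X$ be the set of nodes outside $X$ that receive an edge from $X$.

Node $i$ has a position $s_i$ and the state $\x_i=(s_i,\dot s_i,\dots,s_i^{(N-1)})$. The network state is $\x\in\mathbb{R}^{Nn}$, and the dynamics are
\begin{equation}\label{eq:net}
s_i^{(N)}=f_i(\x)+u_i,\qquad \mathbf{y}=(\x_i)_{i\in\M}.
\end{equation}
Each $f_i$ is a smooth ($C^\infty$) function of the states $\x_j$, $j\in\Nb[i]$. The input $u_i$ is zero outside a set $\Ra$ of $q\ge1$ \emph{actuation nodes}, and $\M$ is the set of $m$ \emph{measurement nodes}. Linear diffusive couplings give the models of \cite{tran}, and $N=2$ gives a nonlinear DIN. The adversary knows $f$ and the control law, and records $\mathbf{y}(t)$ for all $t\ge0$.

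A state $\bar\x$ is an \emph{operating point} if its derivative components are zero and $f_i(\bar\x)=0$ for all $i\notin\Ra$. Constant inputs can hold the network at such a state. Let $\bar\x^1,\dots,\bar\x^K$, $K\ge2$, be distinct operating points with the same measurement. For example, they may be formations in which the compromised vehicles have the same positions. Merely stabilizing them does not protect them, because the transients will in general reveal which one is in use.

A \emph{stable spectrum} $\Lambda$ is the list of roots of a real monic Hurwitz polynomial of degree $Nn$. ``Almost every'' spectrum refers to Lebesgue measure on its coefficients.

\stmt{Definition 1} \textit{A smooth feedback $\mathbf{u}=\mathbf{F}(\x)$ hides $\bar\x^1,\dots,\bar\x^K$ with stable spectrum $\Lambda$ if: 1) each $\bar\x^k$ is a closed-loop equilibrium whose linearization has spectrum $\Lambda$; and 2) there are disjoint positively invariant neighborhoods $O_k$ of the $\bar\x^k$ and diffeomorphisms $\Phi_k:O_1\to O_k$, with $\Phi_k(\bar\x^1)=\bar\x^k$, that map closed-loop trajectories to closed-loop trajectories and leave $\mathbf{y}$ unchanged.}

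\medskip

For a dynamic feedback with state $\eta$, the definition is applied to the joint state $(\x,\eta)$ and the equilibria $(\bar\x^k,0)$, with a correspondingly longer spectrum. Under a hiding feedback, every measurement record from $O_1\cup\dots\cup O_K$ has $K$ explanations, and their differences do not decay.

The existence of equally measured operating points is an assumption on the network. It is necessary for Definition 1, and we will see that it is robust in our setting. Our goal is to find the smallest $q$ that allows hiding.

\section{Main Results}

We first give a design under algebraic conditions. We then derive these conditions from the graph, and finally show that the resulting count cannot be improved.

\subsection{General Design of a Controller That Hides the Operating Point}

Take $K$ copies of the network, and call the position of node $j$ in copy $k$ the \emph{signal} $[j,k]$. A \emph{pattern} specifies, for each $j$, which of $[j,1],\dots,[j,K]$ are identified. All of them are identified if $j\in\M$. The operating points define a pattern by
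\[
[j,k]=[j,l]\iff \bar s_j^k=\bar s_j^l .
\]
Let $\Sg$ be the set of distinct signals, with one unknown function $\xi_\alpha(t)$ for each $\alpha\in\Sg$. The state of copy $k$ is $\pi_k\xi=(\xi_{[j,k]}^{(a)})_{j\in\V,\,0\le a<N}$.

The $K$ copies are trajectories of (\ref{eq:net}), for suitable inputs, exactly when the \emph{twin equations}
\begin{equation}\label{eq:twin}
E_{\langle i,k\rangle}:=\xi_{[i,k]}^{(N)}-f_i(\pi_k\xi)=0,\qquad i\notin\Ra,
\end{equation}
hold. We identify the equations $\langle i,k\rangle$ and $\langle i,l\rangle$ when $[j,k]=[j,l]$ for all $j\in\Nb[i]$. Let $\Tw$ be the set of distinct equations. For $W\subseteq\Tw$, let
\[
\Gamma(W)=\{[j,k]:\langle i,k\rangle\in W,\ j\in\Nb[i]\}.
\]

The operating points form a constant solution of (\ref{eq:twin}). Linearizing there gives $\Pm(d/dt)\xi=0$, where $\Pm(\lambda)$ is a $|\Tw|\times|\Sg|$ polynomial matrix. Row $e=\langle i,k\rangle$ has a monic entry of degree $N$ in its \emph{own column} $[i,k]$. It has entries of degree at most $N-1$ in the other columns of $\Gamma(\{e\})$, and zeros elsewhere.

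We call the coefficients of degree below $N$ the \emph{weights}. Up to sign, they are the partial derivatives of the $f_i$ at the operating points. Distinct equations of node $i$ evaluate $f_i$ at distinct points, so every choice of weights arises from some polynomial $f$. ``Generic linearizations'' means Lebesgue-almost every choice of weights.

Call a polynomial row vector \emph{$k$-short} if its entries have degree below $N$ in the columns $[j,k]$, $j\in\V$, and vanish in all other columns. These rows represent the linear functions of the state of copy $k$. Our conditions are the following.

\begin{itemize}
\item[(A1)] There are integers $c_e\ge0$ and $d_\alpha\ge N$ such that $E_e$ contains no derivative of $\xi_\alpha$ of order above $d_\alpha-c_e$, and the matrix $\mathbf{J}$ has full row rank. Here $J_{e\alpha}$ is the coefficient of $\lambda^{d_\alpha-c_e}$ in $P_{e\alpha}$.
\item[(A2)] $\Pm(\lambda)$ has full row rank for every $\lambda\in\mathbb{C}$.
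\item[(A3)] For each $k$, the only polynomial row $\p$ for which $\p\Pm$ is $k$-short is $\p=0$.
\end{itemize}

Condition (A1) is an underdetermined form of Pryce's regularity condition \cite{pryce}. Condition (A2) excludes fixed modes. Condition (A3) says that the twin equations do not constrain the state of any single copy.

Put $\nu=|\Sg|-|\Tw|$. Under (A2), the Smith form gives a real unimodular matrix $[\Qm'\ \Qm]$ with $\Pm[\Qm'\ \Qm]=[\mathbf{I}\ \mathbf{0}]$, where $\Qm$ has $\nu$ columns. The smooth solutions of $\Pm(d/dt)\xi=0$ are then the functions $\Qm(d/dt)\psi$, with $\psi$ arbitrary. Moreover, for a polynomial row $\phi$,
\begin{equation}\label{eq:ann}
\phi\Qm=0\iff \phi=\p\Pm\ \text{for a polynomial row }\p,
\end{equation}
since one may take $\p=\phi\Qm'$. The next lemma converts the twin equations into an ordinary control system.

\stmt{Lemma 1} \textit{Assume (A1). There is a smooth system $\dot\z=g(\z,\omega)$, $\omega\in\mathbb{R}^\nu$, on a manifold $Z$, with an equilibrium $(\bar\z,0)$ representing the operating points, whose smooth trajectories near $(\bar\z,0)$ give solutions of (\ref{eq:twin}). Each $\pi_k$ is a smooth function on $Z$. The smooth trajectories of the linearization $(\hat{\mathbf{A}},\hat{\mathbf{B}})$ correspond bijectively to the smooth solutions of $\Pm(d/dt)\xi=0$. Furthermore, (A2) holds if and only if $(\hat{\mathbf{A}},\hat{\mathbf{B}})$ is controllable. Given (A2), condition (A3) holds if and only if each $\pi_k:Z\to\mathbb{R}^{Nn}$ is a submersion at $\bar\z$.}

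\pf
Treat $\xi_\alpha^{(a)}$, $0\le a\le d_\alpha$, as an independent variable of \emph{level} $d_\alpha-a$. Give the formal time derivative $E_e^{(b)}$, $0\le b\le c_e$, the level $c_e-b$. By (A1), a function of level $\tau$ involves only variables of level at least $\tau$.

At the constant solution, the linearization of $E_e^{(b)}$ is $\lambda^b$ times row $e$ of $\Pm$. Hence the Jacobian of the level-$\tau$ functions with respect to the level-$\tau$ variables consists of the rows of $\mathbf{J}$ with $c_e\ge\tau$. The columns with $d_\alpha<\tau$ are absent, but they are zero in these rows. The full Jacobian is therefore block triangular, with diagonal blocks of full row rank.

It follows that the functions of positive level locally define a submanifold $Z$ of the space of variables of positive level. The equations of level zero can be solved for $|\Tw|$ of the variables of level zero. Call the other $\nu$ of these variables $\omega$. Define $g$ by the integrator chains $\frac{d}{dt}\xi_\alpha^{(a)}=\xi_\alpha^{(a+1)}$, $a<d_\alpha$. For $b<c_e$, the derivative of $E_e^{(b)}$ along $g$ is $E_e^{(b+1)}$, which vanishes on $Z$. So $g$ is tangent to $Z$, and its trajectories satisfy (\ref{eq:twin}). Since $d_\alpha\ge N$, each $\pi_k$ is a function on $Z$. Linearizing this construction gives the same construction for $\Pm(d/dt)\xi=0$, which proves the stated correspondence.

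For exponential solutions, the correspondence gives $\ker\Pm(\lambda)\cong\ker[\hat{\mathbf{A}}-\lambda\mathbf{I}\ \ \hat{\mathbf{B}}]$. Each of these matrices has full row rank exactly when its kernel has dimension $\nu$. So (A2) is the Popov--Belevitch--Hautus test for controllability.

Finally, $\pi_k$ fails to be a submersion exactly when some nonzero $k$-short row $\phi$ annihilates all solutions of $\Pm(d/dt)\xi=0$, that is, when $\phi\Qm=0$. By (\ref{eq:ann}), this is the failure of (A3).
\done

We now assign the eigenstructure of all $K$ copies at once. The steps are collected as Algorithm 1 in the appendix.

\stmt{Theorem 1} \textit{Consider the network (\ref{eq:net}) and $K$ distinct operating points with the same measurement. Assume (A1)--(A3). Then:}

\textit{(a) For almost every stable spectrum $\Lambda$, a smooth static feedback hides the operating points with spectrum $\Lambda$.}

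\textit{(b) For every stable spectrum $\Lambda$, a smooth dynamic feedback hides them with a stable spectrum that contains $\Lambda$.}

\pf
(a) For $\mathbf{v}\in\mathbb{C}^{\Sg}$, let $\Pi_k(\lambda)\mathbf{v}=(\lambda^av_{[j,k]})_{j\in\V,\,a<N}$. This is the initial state of copy $k$ for $\xi=e^{\lambda t}\mathbf{v}$. By (A3) and (\ref{eq:ann}), no nonzero linear function vanishes on all the vectors $\Pi_k(\lambda)\Qm(\lambda)\mathbf{h}$, $\lambda\in\mathbb{C}$, $\mathbf{h}\in\mathbb{C}^\nu$. These vectors therefore span $\mathbb{C}^{Nn}$, and
\begin{equation}\label{eq:det}
\Delta=\prod_{k=1}^K\det\big[\Pi_k(\lambda_r)\Qm(\lambda_r)\mathbf{h}_r\big]_{r=1}^{Nn}
\end{equation}
is a nonzero polynomial in the $\lambda_r$ and $\mathbf{h}_r$.

Fix the number of real eigenvalues, and parametrize self-conjugate lists $(\lambda_r,\mathbf{h}_r)$ by real and imaginary parts. This is an invertible complex-linear change of variables, so $\Delta$ remains a nonzero polynomial. Hence almost every $\Lambda$ admits a self-conjugate choice of the $\mathbf{h}_r$ with $\Delta\ne0$.

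By Lemma 1, the solution $e^{\lambda_rt}\Qm(\lambda_r)\mathbf{h}_r$ gives a pair $(\z_r,\omega_r)$ with $\hat{\mathbf{A}}\z_r+\hat{\mathbf{B}}\omega_r=\lambda_r\z_r$. Since $\Delta\ne0$, the $\z_r$ are independent. Their real and imaginary parts span a subspace $S$ that the differential of every $\pi_k$ maps isomorphically onto $\mathbb{R}^{Nn}$. As in \cite{moore}, choose a real gain $\mathbf{G}$ with $\mathbf{G}\z_r=\omega_r$. Then $S$ is invariant under $\hat{\mathbf{A}}+\hat{\mathbf{B}}\mathbf{G}$ and carries the spectrum $\Lambda$. The quotient system is controllable. By adding a gain that vanishes on $S$, we move all the other eigenvalues into the open \emph{right} half plane.

In a chart centered at $\bar\z$, the system $\dot\z=g(\z,\mathbf{G}\z)$ now has a hyperbolic equilibrium. By the stable manifold theorem, it has a smooth local stable manifold $Z_s$ tangent to $S$. Shrink $Z_s$ so that it is positively invariant and the $\pi_k$ map it diffeomorphically onto disjoint neighborhoods $O_k$ of the $\bar\x^k$. For $i\in\Ra$ and $\z\in Z_s$, set
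\begin{equation}\label{eq:fb}
F_i(\pi_k\z)=\xi_{[i,k]}^{(N)}(\z)-f_i(\pi_k\z),
\end{equation}
where $\xi_{[i,k]}^{(N)}(\z)$ is the derivative of $\xi_{[i,k]}^{(N-1)}$ along $g(\z,\mathbf{G}\z)$. After a further shrinking, $\mathbf{F}$ extends smoothly to $\mathbb{R}^{Nn}$.

By (\ref{eq:twin}) and (\ref{eq:fb}), each $\pi_k$ maps trajectories in $Z_s$ to closed-loop trajectories in $O_k$. All the $\pi_k$ agree at the measurement nodes. So $\Phi_k=\pi_k\circ(\pi_1|_{Z_s})^{-1}$ satisfies Definition 1. The unstable eigenvalues only serve to select $Z_s$, and do not occur in the closed loop.

(b) Choose $\mathbf{G}$ so that $\hat{\mathbf{A}}+\hat{\mathbf{B}}\mathbf{G}$ is Hurwitz and its spectrum contains $\Lambda$. Complete each submersion $\pi_k$ to a chart $(\pi_k,\eta_k)$ of $Z$ with $\eta_k(\bar\z)=0$. Near $(\bar\x^k,0)$, use this chart to recover $\z$ from $(\x,\eta)$. Define $\mathbf{u}$ by the right side of (\ref{eq:fb}), and define $\dot\eta$ as the derivative of $\eta_k$ along $g(\z,\mathbf{G}\z)$. The argument of (a) applies with a neighborhood in $Z$ in place of $Z_s$.
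\done

If the open-loop spectrum is stable and admits a self-conjugate choice with $\Delta\neq0$, the static design preserves it exactly. In any case, (a) approximates a stable open-loop spectrum as closely as desired, and (b) retains it.

\subsection{Sparser Design from Network Cutsets}

We now determine when (A1)--(A3) hold. Let $\V_1$ be a set of nodes that contains $\Ra$ and no measurement node. Put
\[
\Vc=\partial\V_1,\quad \kappa=|\Vc|,\quad \V_2=\V\setminus(\V_1\cup\Vc).
\]
The nodes of $\V_1$ lie \emph{behind} the cutset. The cutset is \emph{minimum} if $|\partial X|\ge\kappa$ for every nonempty $X\subseteq\V\setminus\M$.

The operating points \emph{split at the cutset} if their positions are pairwise different at each node of $\V_1$ and equal at every other node. Then each node of $\V_1$ has $K$ signals, and each unactuated node of $\V_1\cup\Vc$ has $K$ equations. The remaining signals and equations are shared by all copies. Counting gives
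\begin{equation}\label{eq:nu}
\nu=Kq-(K-1)\kappa .
\end{equation}
We use either of two graph conditions.

\begin{itemize}
\item[(G1)] $\mathcal{G}$ is strongly connected, and $|\partial X|\ge\kappa$ for every nonempty $X\subseteq\V_1$.
\item[(G2)] $K=2$, the graph $\mathcal{G}-\Ra$ is strongly connected, and there is a path from $\Ra$ to each node of $\Vc$, with inner nodes in $\V_1\setminus\Ra$. These $\kappa$ paths are disjoint except for their first nodes, and each actuation node starts one or two of them.
\end{itemize}

Condition (G1) holds for every minimum cutset of a strongly connected graph, and it does not restrict the placement of $\Ra$ in $\V_1$. Condition (G2) allows bounded degrees with arbitrarily large $\kappa$.

The first lemma is of a familiar type in structured systems theory \cite{dion,murota}. We include a proof because the twin equations are not in state-space form.

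\stmt{Lemma 2} \textit{Suppose that $|\Gamma(W)|>|W|$ for every nonempty $W\subseteq\Tw$. Then (A1) and (A2) hold for almost every choice of weights, with integers $c_e,d_\alpha$ that do not depend on $f$.}

\pf
For $\alpha\in\Gamma(\{e\})$, let $\sigma_{e\alpha}=N$ in the own column and $\sigma_{e\alpha}=N-1$ otherwise. By Hall's theorem, $\Tw$ can be matched onto a set $\Sg'$ of columns. Take such a matching onto $\Sg'$ with the largest total $\sigma$. Duality for the assignment problem gives integers with $d_\alpha-c_e\ge\sigma_{e\alpha}$ on $\Sg'$, with equality on the matching. Add a common constant so that $c_e\ge0$ and $d_\alpha\ge N$, and take $d_\alpha$ large outside $\Sg'$.

The nonzero entries of $\mathbf{J}$ are distinct weights, except for at most one entry $1$ in each row. So different nonzero terms of its minor on $\Sg'$ are different monomials. The matching supplies one such term. Hence (A1) holds for almost all weights.

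For (A2), allow complex weights. Suppose $\p\Pm(\lambda)=0$ for a number $\lambda$ and a constant row $\p$ with support $W\ne\emptyset$. For fixed $(\lambda,\p)$, these are $|\Gamma(W)|$ independent affine conditions on the weights, because each column has its own free constant coefficients. Up to scaling of $\p$, the pairs $(\lambda,\p)$ form a family of dimension $|W|<|\Gamma(W)|$. So the weights violating (A2) lie in a proper algebraic subset, whose real points have measure zero.
\done

Condition (A3) is harder. If the actuation nodes are far from the cutset, the initial state fixes many derivatives of the cutset positions before any input takes effect. The other copies must reproduce all these derivatives. We show that they can do so with the following result.

\stmt{Gy\H{o}ri--Lov\'asz theorem (directed form \cite{lovasz})} \textit{Let a digraph have $\beta\ge1$ distinguished vertices, called roots. Suppose every other vertex has $\beta$ paths to the roots, one to each, that are disjoint except at their start. Then, for any $\beta$ positive integers whose sum is the number of vertices, the vertices can be partitioned into trees of these respective sizes, each directed towards its own root.}

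\medskip

To treat (G1) and (G2) together, consider $D\subseteq\V_1$ and $C\subseteq\Vc$. Put
\[
Y=(D\cup C)\setminus\Ra,\qquad \beta=|C|-|D\cap\Ra|,
\]
so that $|Y|=|D|+\beta$. We call $(D,C)$ a \emph{cell} if $0\le(K-1)\beta\le|D\cap\Ra|$ and
\begin{equation}\label{eq:cell}
|(X\cup\partial X)\cap Y|\ge|X|+\beta\quad\text{for }\emptyset\ne X\subseteq D .
\end{equation}

\stmt{Lemma 3} \textit{Let $N\ge2$, and let the operating points split at the cutset. Suppose there are node-disjoint cells whose sets $C$ cover $\Vc$. Then (A3) holds for almost every choice of weights.}

\pf
By symmetry, it is enough to treat $k=1$.

\emph{Step 1: reduction to one matrix.} Let $\mathcal{P}$ be the vector space of matrices with the same permitted entries and degree bounds as $\Pm$, without the requirement that own entries be monic. Fix $b$. Consider the matrices $\Pm\in\mathcal{P}$ for which $\p\Pm$ is $1$-short for some nonzero $\p$ of degree at most $b$. They are defined by a rank deficiency, so they form an algebraic set. This set is invariant under nonzero scaling of rows. If it contained all matrices with monic own entries, it would be dense in $\mathcal{P}$, and hence equal to $\mathcal{P}$.

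It thus suffices to find one matrix in $\mathcal{P}$ that admits no nonzero $\p$ of any degree. The exceptional weights then lie in a countable union of proper algebraic sets.

\emph{Step 2: paths in copy 1.} Fix a cell. By (\ref{eq:cell}) and Hall's theorem, for each $I\subseteq C$ of size $\beta$ there is a bijection $\mu:D\to Y\setminus I$ with $\mu(v)\in\{v\}\cup\partial\{v\}$. Choose such a set $I_1$ and a bijection $\mu_1$.

Iterate $\mu_1$ from each node of $D\cap\Ra$. Since $\mu_1$ is injective and takes no value in $\Ra$, we obtain disjoint paths that end in $C\setminus I_1$. This set has $|D\cap\Ra|$ nodes, so each of its nodes $j$ ends one path. Let $\ell_j$ be the number of edges of that path. Then
\begin{equation}\label{eq:len}
\textstyle\sum_{j\in C\setminus I_1}\ell_j\le|D| .
\end{equation}
Because $(K-1)\beta\le|D\cap\Ra|$, we can choose disjoint sets $I_2,\dots,I_K\subseteq C\setminus I_1$ of size $\beta$, with bijections $\mu_2,\dots,\mu_K$.

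\emph{Step 3: trees in the other copies.} Let $k\ge2$ and $\beta\ge1$. Form a digraph on $Y$ with an arc from $\mu_k(v)$ to every other node of $(\{v\}\cup\partial\{v\})\cap Y$, for each $v\in D$. By (\ref{eq:cell}), every nonempty subset of $Y\setminus I_k$ has at least $\beta$ out-neighbors outside itself. So no vertex of $Y\setminus I_k$ can be separated from $I_k$ by deleting fewer than $\beta$ other vertices. By Menger's theorem, the Gy\H{o}ri--Lov\'asz hypothesis holds with roots $I_k$. By (\ref{eq:len}), we can therefore partition $Y$ into trees so that the tree rooted at $j\in I_k$ has at least $\ell_j$ non-root vertices.

\emph{Step 4: the matrix.} Choose distinct real numbers $\theta_v$. The only nonzero entries are the following.
\begin{itemize}
\item Every row $\langle i,1\rangle$ has $\lambda^N$ in column $[i,1]$.
\item For each edge $(v,i)$ of a path from Step 2, row $\langle i,1\rangle$ has $\lambda^{N-1}$ in column $[v,1]$.
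\item For $k\ge2$ and $v$ in the set $D$ of a cell, column $[v,k]$ has $\lambda-\theta_v$ in row $\langle\mu_k(v),k\rangle$. If $\beta\ge1$, it also has $-1$ in row $\langle i,k\rangle$, where $i$ is the parent of $\mu_k(v)$ in its tree.
\item For $k\ge2$ and $j\in I_k$, row $\langle j,k\rangle$ has $\lambda^N$ in column $[j,k]=[j,1]$.
\item For $k\ge2$ and $v\in\V_1\setminus\Ra$ in no cell, row $\langle v,k\rangle$ has $\lambda^N$ in column $[v,k]$.
\end{itemize}
This matrix lies in $\mathcal{P}$. The entries $\lambda-\theta_v$ are permitted because $N\ge2$.

\emph{Step 5: comparison of degrees.} Suppose $\p\Pm$ is $1$-short, and write $p_{i,k}$ for the entry of $\p$ at $\langle i,k\rangle$.

For $k\ge2$ and $\beta\ge1$, column $[v,k]$ gives $(\lambda-\theta_v)p_{\mu_k(v),k}=p_{i,k}$, where $i$ is the parent. So the root entry $p_{j,k}$ is divisible by one factor $\lambda-\theta_v$ for each non-root vertex of its tree. Hence
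\begin{equation}\label{eq:low}
p_{j,k}=0\quad\text{or}\quad\deg p_{j,k}\ge\ell_j\qquad(j\in I_k).
\end{equation}
In the first case, $\p$ vanishes on the whole tree.

Now let $v_0,\dots,v_{\ell_j}=j$ be a path from Step 2. Column $[v_0,1]$ shows that $p_{v_1,1}$ is constant. For $0<a<\ell_j$, column $[v_a,1]$ shows that
\begin{equation}\label{eq:rec}
\lambda p_{v_a,1}+p_{v_{a+1},1}\ \text{is constant}.
\end{equation}
Thus $\deg p_{j,1}\le\ell_j-1$. If $j\in I_k$ for some $k\ge2$, column $[j,1]$ gives $p_{j,1}+p_{j,k}=0$, and (\ref{eq:low}) forces both entries to vanish. Otherwise that column gives $p_{j,1}=0$ directly.

So $\p$ vanishes on all trees. Reading (\ref{eq:rec}) backwards shows that it vanishes on all paths. Each remaining row holds the only nonzero entry of some column. That entry is either $\lambda^N$, or lies in a column where $\p\Pm$ must vanish. In both cases the entry of $\p$ is zero. Hence $\p=0$.
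\done

We can now state the main result.

\stmt{Theorem 2} \textit{Consider the network (\ref{eq:net}). Assume that: 1) $N\ge2$ and $q\le\kappa$; 2) (G1) or (G2) holds; and 3) there are $K\ge2$ operating points that split at the cutset. Then the following hold for almost every choice of weights.}

\textit{(a) If $Kq>(K-1)\kappa$, then (A1)--(A3) hold. Hence the operating points can be hidden by static feedback with almost any stable spectrum, and by dynamic feedback retaining any stable spectrum. This is true even if every node outside $\V_1$ is measured.}

\textit{(b) If $Kq\le(K-1)\kappa$ and $\Vc\subseteq\M$, then there is a finite subset of $\mathbb{C}$ that meets the spectrum of every static hiding feedback. Hence almost no spectrum can be assigned.}

\pf
(a) Under (G1), the pair $(\V_1,\Vc)$ is a cell with $\beta=\kappa-q$. Under (G2), form one cell from each actuation node and its paths, with $C$ the set of their endpoints. For one path, $\beta=0$, and (\ref{eq:cell}) holds because distinct nodes have distinct successors. For two paths, $\beta=1$. Join each $v\in D$ to its successors on the paths, and to itself if $v\in Y$. This bipartite graph between $D$ and $Y$ is a path with both ends in $Y$, which gives (\ref{eq:cell}). In either case Lemma 3 yields (A3).

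It remains to check the hypothesis of Lemma 2. The \emph{surplus} $|\Gamma(W)|-|W|$ is submodular, so the union of all its minimizers is a minimizer. This union is invariant under permutations of the copies. It is nonempty if some nonempty set has surplus at most zero. So we only need to examine the set of all equations of a nonempty node set $U\subseteq\V\setminus\Ra$. Its surplus is
\begin{equation}\label{eq:sur}
|\Nb[U]\setminus U|-(K-1)\,\delta(U),
\end{equation}
where $\delta(U)=|U\cap(\V_1\cup\Vc)|-|\Nb[U]\cap\V_1|$.

For a cell, put $X=D\setminus\Nb[U]$. Then $X\cup\partial X$ is disjoint from $U$. If $X\ne\emptyset$, (\ref{eq:cell}) gives $|U\cap Y|\le|\Nb[U]\cap D|$. If $X=\emptyset$, then $|U\cap Y|\le|\Nb[U]\cap D|+\beta$. The nodes of $U\cap\V_1$ in no cell belong to $\Nb[U]$. Therefore $\delta(U)$ is at most the sum of $\beta$ over the cells with $D\subseteq\Nb[U]$.

Assume (G1). If $\V_1\not\subseteq\Nb[U]$, then $\delta(U)\le0$, and (\ref{eq:sur}) is positive by strong connectivity. Otherwise $\Ra\subseteq\Nb[U]\setminus U$, and (\ref{eq:sur}) is at least $q-(K-1)(\kappa-q)>0$.

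Assume (G2). Then $\delta(U)\le|\Nb[U]\cap\Ra|$, so (\ref{eq:sur}) is at least $|\Nb[U]\setminus(U\cup\Ra)|$. This is positive unless $U=\V\setminus\Ra$. In that case all signals occur, and the surplus is $\nu>0$. Lemma 2 and Theorem 1 now give (a).

(b) By (\ref{eq:nu}), there is a nonempty $W\subseteq\Tw$ with $|\Gamma(W)|\le|W|$. Take a minimal one. Then $|\Gamma(W)|=|W|$, and Hall's theorem matches $W$ onto $\Gamma(W)$. So the square block $\Pm_W$ of $\Pm$ on $W\times\Gamma(W)$ has a determinant that is not identically zero, for almost all weights. The block $\Pm_{22}$ on the nodes of $\V_2$ has a monic determinant. Take as the finite set the roots of these two determinants.

Suppose a hiding feedback has a characteristic polynomial $\chi$ with no root in this set. Take any trajectory of the linearized closed loop at $\bar\x^1$, and its images under the differentials of the $\Phi_k$. These $K$ linearized trajectories agree on $\Vc$ and are annihilated by $\chi(d/dt)$. Their differences on $\V_2$ are also annihilated by $\det\Pm_{22}(d/dt)$, so they vanish. The trajectories thus form a solution of $\Pm(d/dt)\xi=0$. Its signals in $\Gamma(W)$ are annihilated by both $\chi(d/dt)$ and $\det\Pm_W(d/dt)$, so they vanish too. This is impossible, since the initial state of any one copy can be chosen freely.
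\done

We make the following remarks on Theorem 2:

1) If $\mathcal{G}$ is strongly $m$-connected, then $\V_1=\V\setminus\M$ satisfies (G1) with $\kappa=m$. The count is then $m-\lceil m/K\rceil+1$, compared with $m+2$ in \cite{maruf,tran,moreno}.

2) Nonlinearity is essential. In the setting of Remark 1, let $f$ be linear and $q<m$. The difference of two equally measured trajectories solves a linear system with columns $\V_1$ and rows $\V\setminus\Ra$. Every nonempty column set $X$ meets at least $|X|+m-q$ rows. By the transposed argument for (A2) in Lemma 2, this system generically has full column rank at every $\lambda$. The difference is therefore zero, whatever the inputs.

3) The assumption $N\ge2$ is also essential. Let $N=1$, and take the complete graph on $\Ra\cup\M$ with $q<m$. Linearized copy $k$ satisfies $\dot{\mathbf{y}}=\mathbf{A}_k\mathbf{y}+\mathbf{B}_k\x^k_{\Ra}$. A nonzero row $\phi$ with $\phi\mathbf{B}_2=0$ gives $\phi(\mathbf{A}_1-\mathbf{A}_2)\mathbf{y}+\phi\mathbf{B}_1\x^1_{\Ra}=0$. For generic weights this constrains the state of copy 1, so hiding is impossible.

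\subsection{A Limit That Applies to Every Controller}

One might hope to use fewer actuation nodes by giving up stability, by allowing time-varying controls, or by hiding just one trajectory for a short time. We now show that none of these lowers the threshold. For $j\notin\M$, let
\[
\kappa_j=\min\{|\partial X|:j\in X\subseteq\V\setminus\M\}.
\]
A \emph{polynomial perturbation} of $f$ adds to each $f_i$ a polynomial $\gamma_i$ in the same variables.

\stmt{Theorem 3} \textit{Fix any $\mathcal{G}$, $\Ra$, $\M$, $N\ge1$ and $K\ge2$. For every smooth $f$, almost every polynomial perturbation of degree at most $K(NKn+1)$ gives a network with the following property. If $K$ trajectories, driven by any smooth inputs on an open time interval, have the same measurements and have pairwise different states at node $j$ at some instant, then $Kq\ge(K-1)\kappa_j$.}

\pf
Pass to a subinterval on which the states at $j$ stay pairwise different. Shrink it until each of the finitely many functions $s_i^k-s_i^l$ and $\dot s_i^k$ is either identically zero or nowhere zero. The trajectories then define a pattern, with $K$ distinct signals at $j$, and they solve its twin equations.

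Copy 1 contributes $n$ signals and $n-q$ equations. For $k\ge2$, let $X_k$ be the set of nodes whose signal in copy $k$ occurs in no earlier copy. Then $j\in X_k\subseteq\V\setminus\M$. Copy $k$ contributes $|X_k|$ new signals, and a new equation at every unactuated node of $X_k\cup\partial X_k$. Hence
\[
|\Tw|-|\Sg|\ge-q+(K-1)(\kappa_j-q)=(K-1)\kappa_j-Kq .
\]
It is enough to show that, for almost every perturbation $\gamma$, no such solution has $|\Tw|>|\Sg|$.

Fix the pattern and the set $\Sg_0$ of constant signals. There are finitely many choices. Let $\Tw_0$ be the set of equations whose signals all lie in $\Sg_0$, and let $\Sg_1$, $\Tw_1$ be the complements. If $|\Tw|>|\Sg|$, one of two cases occurs.

If $|\Tw_0|>|\Sg_0|$, let $\Omega$ be the set of values of the constant signals. Let $\Psi$ list the residuals $E_e$, $e\in\Tw_0$, of the perturbed network.

If $|\Tw_1|>|\Sg_1|$, put $b=NKn$. Let $\Omega$ consist of the values of the constant signals and the derivatives of orders $0,\dots,N+b$ of the other signals at one instant, with nonzero first derivatives. Let $\Psi$ list $E_e,\dot E_e,\dots,E_e^{(b)}$ for $e\in\Tw_1$. Since $|\Sg|\le Kn$,
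\[
\dim\Omega=|\Sg_0|+(N+b+1)|\Sg_1|<(b+1)|\Tw_1| .
\]

In both cases, restrict $\Omega$ to the open set where distinct signals of one node have distinct values. In both cases $\Psi$ has more than $\dim\Omega$ components.

At each point of $\Omega$, the affine map $\gamma\mapsto\Psi$ is onto. Indeed, the at most $K$ equations of node $i$ evaluate $\gamma_i$ at distinct points. Polynomials of degree $K(b+1)$ interpolate arbitrary derivatives up to order $b$ at these points. In the second case, each argument moves with nonzero velocity, so the first $b$ time derivatives of $\gamma_i$ along it are arbitrary as well.

The zero set of $\Psi$, in the product of $\Omega$ and the space of perturbations, is therefore a manifold of smaller dimension than the space of perturbations. Its projection to that space has measure zero.
\done

For $q<\kappa_j$, apply Theorem 3 with the smallest integer $K>\kappa_j/(\kappa_j-q)$. The adversary is then left with at most $\kappa_j/(\kappa_j-q)$ candidates for the state of node $j$. In particular, that state is determined uniquely if $2q<\kappa_j$. The next statement puts the two directions in one topology.

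\stmt{Corollary 1} \textit{Let $N\ge2$, let $\mathcal{G}$ be strongly connected, and place $q\le\kappa$ actuation nodes anywhere behind a minimum cutset. Let $\mathcal{H}$ be the set of smooth $f$ that have $K$ operating points which split at the cutset and can be hidden. Use the topology of $C^1$ convergence on compact sets. If $Kq>(K-1)\kappa$, then $\mathcal{H}$ has nonempty interior. If $Kq<(K-1)\kappa$, then its interior is empty.}

\pf
In the first case, choose positions that split at the cutset and weights as in Theorem 2(a). Interpolation gives an $f$ with these operating points and weights. The Jacobian of the equations for constant solutions of (\ref{eq:twin}) is $\Pm(0)$, which has full row rank. So every nearby $f$ has nearby operating points with the same pattern and nearby weights. Condition (A1) persists, with the integers from Lemma 2. The linearization in Lemma 1 depends continuously on the weights, so controllability and the submersion property persist too. Theorem 1 then applies.

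In the second case, $\kappa_j=\kappa$ for $j\in\V_1$. By Theorem 3, every $f$ has arbitrarily small perturbations outside $\mathcal{H}$.
\done

\section{Numerical Example}

We illustrate hiding on a five-node nonlinear DIN for which the feedback has a closed form. Nodes 1 and 2 are actuated, with arbitrary $f_1,f_2$. Nodes 3, 4 and 5 are measured and form the cutset. Thus $q=2$ and $\kappa=3$. The measured nodes obey $\ddot s_{i+2}=-s_{i+2}-2\dot s_{i+2}+\zeta_i$, $i=1,2,3$, where
\[
\zeta_1=s_1^2-1,\quad \zeta_2=\dot s_2+s_1\zeta_1,\quad \zeta_3=s_2+s_1(\dot s_2-1).
\]
The positions $(s_1,s_2)=\pm(1,1)$, with the measured nodes at zero, give two operating points that split at the cutset.

The measurements reveal $\zeta_1,\zeta_2,\zeta_3$. Once the sign of $s_1$ is known, these determine the whole state. So no feedback can hide a mode near either operating point. The sign itself can be hidden, as follows.

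Put $w=\zeta_3+\zeta_1(1+\zeta_1)=s_2+s_1(\zeta_2-1)$. On each of the half-spaces $s_1>0$ and $s_1<0$, the functions $(w,\zeta_2,\zeta_1,\dot\zeta_1)$ are coordinates for the states of nodes 1 and 2. The inputs can set $\ddot\zeta_1$ and $\dot\zeta_2$ freely. Choose them so that
\begin{align*}
\dot\zeta_2&=\zeta_1+\frac{(1-\zeta_2)\dot\zeta_1}{2(1+\zeta_1)},\\
\ddot\zeta_1&=-w-3.5\,\zeta_2-4.25\,\zeta_1-4\,\dot\zeta_1 .
\end{align*}
The first equation says that $\frac{d}{dt}\big(s_1(\zeta_2-1)\big)=s_1\zeta_1$. Hence $\dot w=\dot s_2+s_1\zeta_1=\zeta_2$.

The closed-loop equations in these coordinates are therefore the same on both half-spaces, and so are the measurements. Their linearization has the characteristic polynomial
\[
\lambda^4+4\lambda^3+4.25\lambda^2+(3.5\lambda+1)(1+\lambda/2)=(\lambda+1)^4 ,
\]
and the measured nodes contribute $(\lambda+1)^6$. Both operating points are exponentially stable, and each trajectory near one has a twin near the other. Two actuation nodes thus hide the operating point from three measurement nodes.

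\section{Conclusions}

A feedback design has been given that makes several stable operating points of a nonlinear integrator network, together with all nearby transients, indistinguishable at remote nodes. For strongly connected networks of order at least two, with generic linearizations and $K$ operating points that split at a minimum cutset of size $\kappa$, the actuation threshold is $(1-1/K)\kappa$. For almost every network, no smooth inputs can go below it.

The design is local and uses the full state and an exact model. Its genericity statements refer to general couplings on the graph, so for a restricted family, such as purely diffusive couplings, (A1)--(A3) have to be checked. It remains open whether static feedback can generically keep the open-loop spectrum exactly, and how large the hidden neighborhoods can be made.

\section{Appendix}

\noindent\textbf{Algorithm 1: Static feedback that hides $K$ operating points}

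\begin{enumerate}
\item[1)] Form the twin equations (\ref{eq:twin}) and their linearization $\Pm$. Check (A1)--(A3), and compute $\Qm$.
\item[2)] Differentiate each $E_e$ up to order $c_e$ to obtain $Z$, $g$ and $(\hat{\mathbf{A}},\hat{\mathbf{B}})$, as in Lemma 1.
\item[3)] Choose a stable spectrum and self-conjugate vectors $\mathbf{h}_r$ for which (\ref{eq:det}) is nonzero. Compute the pairs $(\z_r,\omega_r)$.
\item[4)] Choose a real $\mathbf{G}$ with $\mathbf{G}\z_r=\omega_r$ that places the other eigenvalues of $\hat{\mathbf{A}}+\hat{\mathbf{B}}\mathbf{G}$ in the open right half plane.
\item[5)] Find the local stable manifold $Z_s$ of $\dot\z=g(\z,\mathbf{G}\z)$.
\item[6)] For $\x$ near $\bar\x^k$, solve $\pi_k\z=\x$ with $\z\in Z_s$, and apply (\ref{eq:fb}).
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{maruf} A. Al Maruf and S. Roy, ``Observability-blocking control using sparser and regional feedback for network synchronization processes,'' \emph{Automatica}, 2022; arXiv:2103.08740.

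\bibitem{tran} J. D. Tran and A. Al Maruf, ``Observability-blocking controls for double-integrator and higher order integrator networks,'' arXiv:2502.13328, 2025.

\bibitem{moreno} A. Moreno and A. Al Maruf, ``Observability blocking in a linear synchronization network with partial state measurements,'' arXiv:2608.25259, 2026.

\bibitem{zhang} Y. Zhang, R. Cheng, and Y. Xia, ``Observability blocking for functional privacy of linear dynamic networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

\bibitem{li} Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, ``Preserving topology privacy of network systems by feedback: Conditions and distributed design,'' arXiv:2605.15743, 2026.

\bibitem{joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' \emph{Nonlinearity}, vol. 25, 2012; arXiv:1103.1720.

\bibitem{angulo} M. T. Angulo, A. Aparicio, and C. H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' arXiv:1812.04961, 2018.

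\bibitem{gg} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem{gk} J.-P. Gauthier and I. Kupka, \emph{Deterministic Observation Theory and Applications}. Cambridge University Press, 2001.

\bibitem{syc} T. Sauer, J. A. Yorke, and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, pp. 579--616, 1991.

\bibitem{bg} E. Busvelle and J.-P. Gauthier, ``On determining unknown functions in differential systems, with an application to biological reactors,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 9, 2003.

\bibitem{isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.

\bibitem{vu} L. Vu and D. Liberzon, ``Invertibility of switched linear systems,'' \emph{Automatica}, vol. 44, pp. 949--958, 2008.

\bibitem{gyori} E. Gy\H{o}ri, ``On division of graphs to connected subgraphs,'' in \emph{Combinatorics (Keszthely, 1976)}. North-Holland, 1978, pp. 485--494.

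\bibitem{lovasz} L. Lov\'asz, ``A homology theory for spanning trees of a graph,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 30, pp. 241--251, 1977.

\bibitem{pryce} J. D. Pryce, ``A simple structural analysis method for DAEs,'' \emph{BIT}, vol. 41, pp. 364--394, 2001.

\bibitem{moore} B. C. Moore, ``On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment,'' \emph{IEEE Trans. Automat. Control}, vol. 21, pp. 689--692, 1976.

\bibitem{dion} J.-M. Dion, C. Commault, and J. van der Woude, ``Generic properties and control of linear structured systems: A survey,'' \emph{Automatica}, vol. 39, pp. 1125--1144, 2003.

\bibitem{murota} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\end{thebibliography}

\end{document}
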